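\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{A Sharp $d\sqrt{\log d}$ Threshold for Unregularized\\ Gradient Descent in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral initialization followed by gradient descent on the least-squares loss is the basic non-convex method for phase retrieval, or equivalently for learning a quadratic neuron. It is known to recover a $d$-dimensional signal exactly from order $d\log d$ Gaussian samples. Order $d$ samples suffice if both the initialization and the gradients are truncated. This leaves the question of how many samples the \emph{unmodified} gradient dynamics need. In this paper, we answer it in the real case: from a truncated spectral initialization, the sample complexity of exact recovery is $(1+o(1))\,d\sqrt{(v/8)\log d}$, where $v$ is an explicit constant of the truncation. The result follows from a general law. For $n$ samples and a stable initialization at a small distance $\eps$ from the signal, let $\Lambda=8n/(d\eps^2)$. Gradient flow converges linearly if $\Lambda$ exceeds $\log n$. Below this value, the squared error stalls near $e^{-\Lambda}$ for a time of at least about $e^{\Lambda}$, and we prove that it stalls \emph{forever} if $\Lambda$ exceeds $\frac12\log n$. The obstruction is a small set of samples that are fitted with the wrong sign.
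\end{abstract}

\section{Introduction}

Non-convex learning problems are often solved by plain gradient descent, although their analysis is easier after clipping or reweighting the gradients. A basic question is whether these safeguards are statistically necessary. Phase retrieval is the standard model in which to ask it. We observe
\[
y_i=(x_i^\T w_*)^2,\qquad x_i\overset{\rm i.i.d.}{\sim}\mathcal N(0,I_d),\qquad i=1,\dots,n,
\]
for an unknown unit vector $w_*\in\RR^d$, and we run gradient flow $\dot w=-\nabla L(w)$, or gradient descent, on
\begin{equation}\label{eq:loss}
L(w)=\frac1{4n}\sum_{i=1}^n\big((x_i^\T w)^2-y_i\big)^2 .
\end{equation}

With a spectral initialization, this method is known as Wirtinger flow. It recovers $\pm w_*$ exactly when $n\gtrsim d\log d$ \cite{cls,mwcc}. Chen and Cand\`es \cite{cc} reached $n\gtrsim d$ by truncating both the spectral matrix and the gradients. Truncating only the spectral matrix already gives an accurate starting point from $O(d)$ samples, and simulations suggest that $O(d)$ samples are enough for the unmodified dynamics \cite{sarao}. Liu, Wang and Wu \cite{lww} studied the range $d\ll n\ll d\log d$. They proved that the dynamics reach error $o(1)$ from a good starting point, and that one-point convexity fails closer to $w_*$. Whether the error tends to zero was left open.

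We show that it does for $n$ well below $d\log d$, but that no condition of the form $n\ge Cd$ is sufficient.

\subsection{Our approach}\label{sec:approach}

Write $\alpha=n/d$, $\Delta=w-w_*$, $s_i=x_i^\T w_*$ and $\delta_i=x_i^\T\Delta$. The flow is
\begin{equation}\label{eq:flow}
\dot\Delta=-\frac1n\sum_{i=1}^n\psi_i(\delta_i)\,x_i,\qquad \psi_i(\delta)=\delta(\delta+s_i)(\delta+2s_i).
\end{equation}
The population Hessian at $w_*$ equals $2I$ on $w_*^\perp$, and $\|x_i\|^2\approx d$. One therefore expects each sample to follow the scalar equation
\begin{equation}\label{eq:scalar}
\dot\delta_i\approx-2\delta_i-\psi_i(\delta_i)/\alpha .
\end{equation}
Since $\min_s(\delta+s)(\delta+2s)=-\delta^2/8$, every solution with $|\delta_i(0)|<4\sqrt\alpha$ returns to zero, whatever the label. This radius is exact. For $s_i=3\sqrt\alpha$, and in units of $\sqrt\alpha$, the equation reads $\dot\delta=-\delta(\delta+4)(\delta+5)$. A sample that starts below $-4$ is then trapped at $-5$, where $x_i^\T w$ and $x_i^\T w_*$ have opposite signs. If the initial error has norm $\eps$, the fraction of such samples should be about
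\begin{equation}\label{eq:Lambda}
\theta=e^{-\Lambda},\qquad \Lambda=\frac{(4\sqrt\alpha)^2}{2\eps^2}=\frac{8\alpha}{\eps^2}.
\end{equation}

The difficulty is to justify \eqref{eq:scalar} for very rare samples and very long times. The usual leave-one-out argument needs a contracting trajectory. Here contraction fails, because some samples sit near an unstable equilibrium. We treat the forces of all such samples as \emph{arbitrary controls} acting on a stable system. We then show that the states reachable under these controls form a set of small Gaussian width, so that no control can disturb many other samples.

\subsection{Our main contributions}

For initializations that depend only weakly on small groups of samples, we establish:
\begin{enumerate}
\item the sharp condition $\Lambda\approx\log n$ for exact recovery by gradient flow, together with the size of the error floor below it (Theorem~\ref{thm:flow}); and
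\item the same threshold for gradient descent with step size of order $1/\Lambda$ (Theorem~\ref{thm:gd}).
\end{enumerate}
Both rest on:
\begin{enumerate}[resume]
\item a long-time approximation of individual samples by \eqref{eq:scalar} (Theorem~\ref{thm:tool}).
\end{enumerate}
As consequences, we obtain:
\begin{enumerate}[resume]
\item the sample complexity $(1+o(1))\,d\sqrt{(v/8)\log d}$ under truncated spectral initialization (Corollary~\ref{cor:spec}); and
\item the radius, approximately $\sqrt{8\alpha/\log n}$, of the basin of $w_*$ in a typical direction (Corollary~\ref{cor:warm}). In particular, for every large fixed $\alpha$, the flow fails from random starting points at distance $o(1)$ from the signal.
\end{enumerate}

\subsection{Notation and organization of the paper}

\paragraph{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms. For $A\subset[n]$, the matrix $X_A$ has rows $x_i^\T$, $i\in A$, and $\Pi_A$ is the orthogonal projection onto their span. The vectors $s_A$, $\delta_A$ and $\psi_A=(\psi_i(\delta_i))_{i\in A}$ are defined likewise. We set $z_i=x_i-s_iw_*$ and $\av{f}=\frac1n\sum_if_i$. The function $\ell(k)=k\log(en/k)$, with $\ell(0)=0$, is increasing and subadditive on $[0,n]$. There are at most $e^{\ell(k)}$ subsets of $[n]$ of size at most $k$. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$.

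\paragraph{Organization of the paper.} Section~\ref{sec:background} reviews earlier work and the Gaussian tools we use. Section~\ref{sec:main} states the main results, and Section~\ref{sec:discuss} applies them to two initializations. Proofs are in the appendices.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Related work}

\paragraph{Gradient methods for phase retrieval.} The closest results are those of Ma, Wang, Chi and Chen \cite{mwcc} and of Liu, Wang and Wu \cite{lww}. The former prove linear convergence on \eqref{eq:loss} with step size of order $1/\log d$ when $n\gtrsim d\log d$. To our knowledge, this is the best previous sample bound for exact recovery by the unmodified dynamics. Random initialization is treated in \cite{ccfm}, with more logarithmic factors. Linear sample size is attainable after changing the gradient \cite{cc}, the loss \cite{zzlc} or the activation \cite{kov}.

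\paragraph{Loss landscapes.} The loss has no spurious local minima when $n\gtrsim d\log d$ \cite{sqw,chlw}, and logarithmic overparametrization lowers this to $n\gtrsim d$ \cite{mcrae}. The proportional regime is studied with methods from statistical physics in \cite{sarao}, and with the Kac--Rice formula, for a normalized loss, in \cite{mbb}. The observation that a single sample with a large label can destroy local convexity appears in \cite{lww}. We determine when such samples actually stop the algorithm.

\paragraph{Weighted sample covariance matrices.} Spectral estimators and Hessians both have the form $\frac1n\sum_i\omega_ix_ix_i^\T$. When the weights depend on a few projections of $x_i$, splitting off these projections leaves an independent Gaussian matrix \cite{luli,mm,lm}. We use this decomposition to analyze the initialization.

\paragraph{Leave-one-out and mean-field methods.} We build on leave-one-out arguments for regression \cite{elk} and for gradient iterates \cite{mwcc}. Equation~\eqref{eq:scalar} is a large-$\alpha$ analogue of the single-sample process of dynamical mean-field theory \cite{ccm}. That theory concerns fixed time horizons and non-vanishing fractions of the samples. Exact recovery depends on every sample and on all times.

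\subsection{Gaussian tools}\label{sec:tools}

Let $X$ be a $k\times d$ standard Gaussian matrix with rows $x_i^\T$. For $\mathcal V\subset\RR^d$, let $\operatorname{rad}(\mathcal V)=\sup_{V\in\mathcal V}\|V\|$ and $\operatorname{wid}(\mathcal V)=\EE\sup_{V\in\mathcal V}x_1^\T V$. We use the following standard facts \cite{versh,ds}.
\begin{enumerate}[label=(F\arabic*)]
\item A $\sigma$-Lipschitz function of $X$ exceeds its mean by $\sigma u$ with probability at most $e^{-u^2/2}$. With probability at least $1-2e^{-u^2/2}$, all singular values of $X$ lie within $\sqrt k+u$ of $\sqrt d$.
\item (Chevet.) $\EE\sup_{V\in\mathcal V}\|XV\|\le C(\operatorname{wid}(\mathcal V)+\sqrt k\operatorname{rad}(\mathcal V))$.
\item (Sudakov--Fernique.) Let $\mathcal U$ lie in a Hilbert ball of radius $\beta$, and let $\mathcal K$ be a Hilbert--Schmidt operator. If $\Phi:\mathcal U\to\RR^d$ satisfies $\|\Phi(u)-\Phi(u')\|\le\|\mathcal K(u-u')\|$, then $\operatorname{wid}(\Phi(\mathcal U))\le\beta\|\mathcal K\|_{\rm HS}$.
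\end{enumerate}

We also need a consequence of (F1). Let $W(t)$ be a curve with at most two continuous pieces, with $\sup_t\|W(t)\|\le\sigma$ and total length at most $N\sigma$. With probability at least $1-e^{-u^2/2}$,
\begin{equation}\label{eq:curve}
\Big(\sum_{i\le k}\sup_t\,(x_i^\T W(t))^2\Big)^{1/2}\le C\sigma\big(\sqrt{k\log(N+2)}+u\big).
\end{equation}
To see this, cut the curve into at most $N+2$ arcs of length at most $\sigma$. On an arc starting at $W_0$, the supremum is at most $|x_i^\T W_0|+\int|x_i^\T dW|$. This function of $x_i$ has mean and Lipschitz constant at most $2\sigma$. Hence $\EE\sup_t(x_i^\T W(t))^2\le C\sigma^2\log(N+2)$. Finally, the left side of \eqref{eq:curve} is $\sigma$-Lipschitz in $X$.

\section{Main Results}\label{sec:main}

We treat gradient flow in Section~\ref{sec:flow} and gradient descent in Section~\ref{sec:gd}. Section~\ref{sec:tool} gives the approximation behind both. The assumptions involve a constant $\nu>0$, which will be taken small.

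\begin{Assumption}[Scaling]\label{ass:scale}
As $d\to\infty$, the deterministic parameters $\alpha$ and $\eps$, which may depend on $d$, satisfy $\alpha\ge1/\nu$, $\eps\le\nu$ and $\Lambda\le(\log d)^5$.
\end{Assumption}

\begin{Assumption}[Stable initialization]\label{ass:init}
Let $\Delta_0=w(0)-w_*$. For each $A\subset[n]$ with $\ell(|A|)\le d$, there is a vector $\Delta_0^A$ that depends only on the samples outside $A$ and on independent randomness, with $\Delta_0^\emptyset=\Delta_0$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item w.h.p., $\big|\|\Delta_0\|-\eps\big|+|w_*^\T\Delta_0|\le\nu\eps$;
\item w.h.p., $\|\Delta_0-\Delta_0^A\|\le\nu\eps\sqrt{\ell(|A|)/d}$ for all such $A$;
\item given $s_1,\dots,s_n$, the vector $\Delta_0$ is independent of $\{z_i:s_i^2\ge\alpha\}$.
\end{enumerate}
\end{Assumption}

No sample splitting is required. Assumption~\ref{ass:init} holds for truncated spectral estimators computed from the same data as the loss.

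\subsection{Exact recovery and the error floor}\label{sec:flow}

Our first result is proved in Appendix~\ref{app:flow}.

\begin{Theorem}[Gradient flow]\label{thm:flow}
For every $\kappa\in(0,\frac12)$ there are $\nu,C>0$ such that, under Assumptions~\ref{ass:scale} and~\ref{ass:init}, the following hold w.h.p.
\begin{enumerate}[label=(\roman*)]
\item If $\Lambda\ge(1+\kappa)\log n$, then $\|w(t)-w_*\|\le C\eps e^{-t/2}$ for all $t\ge0$.
\item If $\Lambda\le(1-\kappa)\log n$, then for $\Lambda\le t\le e^{(1-\kappa)\Lambda}$,
\begin{equation}\label{eq:floor}
e^{-(1+\kappa)\Lambda}\le\|w(t)-w_*\|^2\le e^{-(1-\kappa)\Lambda}.
\end{equation}
The lower bound also holds for $t\le\Lambda$.
\item If $(\frac12+\kappa)\log n\le\Lambda\le(1-\kappa)\log n$, then \eqref{eq:floor} holds for all $t\ge\Lambda$, and $w(t)$ converges to a critical point other than $\pm w_*$.
\end{enumerate}
\end{Theorem}

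\begin{Remark}[Meaning of the threshold]\label{rem:sharp}
Parts (i) and (iii) identify, up to a factor $1\pm\kappa$, the smallest value of $\Lambda$ above which recovery holds throughout. For $\Lambda<\frac12\log n$, we prove failure only up to time $e^{(1-\kappa)\Lambda}$. This time is polynomial in $d$ when $\Lambda\asymp\log d$, and it is a large constant when $\alpha$ and $\eps$ are both fixed. We do not prove that the failure is permanent in that range.
\end{Remark}

\subsection{Gradient descent}\label{sec:gd}

The threshold is unchanged in discrete time, as shown in Appendix~\ref{app:gd}.

\begin{Theorem}[Gradient descent]\label{thm:gd}
There is an absolute constant $c>0$ with the following property. For $0<\eta\le c/\Lambda$, the error bounds in parts (i) and (iii) of Theorem~\ref{thm:flow} hold for the iterates $w_{k+1}=w_k-\eta\nabla L(w_k)$, with $t=k\eta$.
\end{Theorem}

Near the threshold, this allows $\eta\asymp1/\log d$. The iteration count then has the same order as in \cite{mwcc}.

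\subsection{Technical tool: single-sample equivalent}\label{sec:tool}

We measure the error in \eqref{eq:scalar} along the true flow by
\begin{equation}\label{eq:xi}
\xi_i(t)=\delta_i(t)-e^{-2t}\delta_i(0)+\frac1\alpha\int_0^te^{-2(t-t')}\psi_i(\delta_i(t'))\,dt'.
\end{equation}
For small $\kappa,\lambda>0$, we follow two sets of samples:
\begin{align*}
R&=\{i:\ s_i^2\le4\Lambda,\ \ |\delta_i(0)|\le(4-\kappa)\sqrt\alpha\},\\
S&=\{i:\ s_i/\sqrt\alpha\in[3,3+\lambda],\ \ \delta_i(0)/\sqrt\alpha\in[-4-2\kappa,-4-\kappa]\}.
\end{align*}
Equation~\eqref{eq:scalar} predicts that samples in $R$ return to zero and that samples in $S$ are trapped.

\begin{Theorem}[Single-sample equivalent]\label{thm:tool}
Let $\kappa\in(0,\frac1{20}]$, let $\lambda$ be small enough in terms of $\kappa$, and let $\nu$ be small enough in terms of both. Set $T=\infty$ if $\theta^{2-3\kappa}n\le1$, and $T=\theta^{-(1-5\kappa)}$ otherwise. Under Assumptions~\ref{ass:scale} and~\ref{ass:init}, w.h.p.
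\[
|\xi_i(t)|<\lambda\sqrt\alpha\qquad\text{for all }t\le T
\]
holds for all but at most $\theta^{1+\kappa}n/4$ samples $i\in R\cup S$. If $T=\infty$, there are no exceptions.
\end{Theorem}

\section{Consequences and Discussion}\label{sec:discuss}

We now specialize to two initializations. The derivations are in Appendix~\ref{app:specific}.

\subsection{Truncated spectral initialization}

Let $\mathcal T:[0,\infty)\to\RR$ be bounded and measurable, with bounded support. For $s\sim\mathcal N(0,1)$, assume that $g=\EE[\mathcal T(s^2)(s^2-1)]>0$. Let $w(0)$ be a top unit eigenvector of $\frac1n\sum_i\mathcal T(y_i)x_ix_i^\T$. As $L$ is even, we may take $w_*^\T w(0)\ge0$. Define
\[
v=\frac{\EE[\mathcal T(s^2)^2s^2]}{g^2},\qquad n_*=d\sqrt{\frac{v\log d}8}.
\]

\begin{Corollary}[Sample complexity]\label{cor:spec}
For every $\kappa$ there is $\alpha_0=\alpha_0(\kappa,\mathcal T)$ such that Theorems~\ref{thm:flow} and~\ref{thm:gd} apply, with $\Lambda=8\alpha^2/v$, whenever $\alpha_0\le\alpha\le(\log d)^2$. In particular, if $n/n_*\to\gamma\in(0,\infty)$, then w.h.p.:
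\begin{enumerate}[label=(\roman*)]
\item if $\gamma>1$, gradient flow converges linearly to $w_*$;
\item if $\gamma<1$, its squared error lies between $d^{-\gamma^2-\kappa}$ and $d^{-\gamma^2+\kappa}$ for $\log d\le t\le d^{\gamma^2-\kappa}$;
\item if $1/\sqrt2<\gamma<1$, it converges to a critical point other than $\pm w_*$.
\end{enumerate}
\end{Corollary}

For the truncation $\mathcal T(y)=y\mathbf 1\{y\le9\}$, of the type used in \cite{cc}, we get $v\approx3.87$ and $n_*\approx0.70\,d\sqrt{\log d}$. The fraction $e^{-8\alpha^2/v}$ of trapped samples decreases very quickly with $\alpha$. One should therefore not expect to see this obstruction in simulations of moderate size.

\subsection{Initialization independent of the data}

\begin{Corollary}[Typical basin radius]\label{cor:warm}
Let $w(0)=w_*+\eps e$, where $e$ is uniform on the unit sphere and independent of the data. Let Assumption~\ref{ass:scale} hold with $\nu=\nu(\kappa)$, and put $\eps_*^2=8\alpha/\log n$. Then w.h.p.\ gradient flow converges to $w_*$ if $\eps^2\le\eps_*^2/(1+\kappa)$. It converges w.h.p.\ to a critical point other than $\pm w_*$ if $\eps_*^2/(1-\kappa)\le\eps^2\le2\eps_*^2/(1+2\kappa)$.
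\end{Corollary}

For fixed $\alpha$, the radius $\eps_*$ tends to zero. For a fixed small $\eps$, the threshold is $n\approx(\eps^2/8)\,d\log d$. Hence any guarantee of convergence from a whole ball of constant radius needs order $d\log d$ samples. The improvement in Corollary~\ref{cor:spec} is possible because the spectral error decreases with $\alpha$ and is spread over the samples.

\section{Conclusions}

We determined the sample complexity of unregularized gradient methods for real phase retrieval under truncated spectral initialization. It lies strictly between $d$ and $d\log d$, and its constant comes from a scalar bistable equation. Two questions remain open. One is whether the error floor is permanent for $\Lambda<\frac12\log n$. The other is the threshold for an uninformative random initialization, whose long initial phase is outside our analysis.

\appendix

\section{Proofs}

We first prove Theorem~\ref{thm:tool}, and then deduce Theorems~\ref{thm:flow} and~\ref{thm:gd}. Fix $\kappa\le1/20$. The following symbols may change from line to line:
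\begin{itemize}
\item $C$ and $c$ are positive constants depending only on $\kappa$ and $\lambda$;
\item $P$ is a quantity of the form $C\Lambda^C$ (note that $\alpha\le\Lambda$ and $1/\eps\le\Lambda$);
\item $\zeta$ is a deterministic quantity that is arbitrarily small once $\nu$ is small and $d$ is large.
\end{itemize}
Set
\[
b=\lfloor\theta^{1-\kappa}n\rfloor,\qquad b_1=\max(b,1),\qquad a=\lceil\theta^{2-3\kappa}n\rceil\le b_1 .
\]
Here $b$ will bound the number of samples treated as controls, and $a-1$ the number that they can disturb in a short time window. Since $8/\nu^3\le\Lambda\le(\log d)^5$, we have
\begin{equation}\label{eq:small}
\ell(a)\le3\Lambda a,\qquad \ell(b_1)\le3\Lambda b_1,\qquad P\sqrt{b_1/n}\le\zeta,\qquad Pb/\sqrt n\le\zeta\sqrt a .
\end{equation}
The last bound uses $b^2/n\le\theta^\kappa a$. Note also that $\eps\sqrt{\ell(a)}\le C\sqrt{\alpha a}$.

\subsection{Proof of Theorem~\ref{thm:tool}}

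\subsubsection*{Step 1: the data and the starting point}

Call sample $j$ \emph{light} if $s_j^2\le\alpha^{1/4}$.

\begin{Lemma}\label{lem:data}
W.h.p., for all $J\subset[n]$ and with absolute constants $C$,
\begin{gather}
\|X_J\|^2\le C(d+\ell(|J|)),\qquad \|X_JX_J^\T-dI\|\le C\sqrt{d\,\ell(|J|)}\quad\text{if }\ell(|J|)\le d,\label{eq:rip}\\
\|s_J\|^2\le C\ell(|J|),\qquad\|\delta_J(0)\|^2\le C\eps^2\ell(|J|),\label{eq:order}\\
\Big\|\frac1n\sum_{j\ {\rm light}}2s_j^2x_jx_j^\T-2I-4w_*w_*^\T\Big\|\le\zeta.\label{eq:light}
\end{gather}
Moreover, $|R^c|\le\theta^{1-\kappa}n/2$. If $\theta^{1+\kappa}n\ge1$, then also $|S|\ge\theta^{1+\kappa}n$.
\end{Lemma}

\begin{proof}
Bound \eqref{eq:rip} and the first part of \eqref{eq:order} follow from (F1) with $u^2=6\ell(|J|)$ and a union bound. By independence, the same argument gives $\|X_J\Delta_0^J\|\le C\sqrt{\ell(|J|)}\,\|\Delta_0^J\|$ when $\ell(|J|)\le d$. Assumption~\ref{ass:init}(a,b) then gives the second part of \eqref{eq:order} for these sets. For larger sets it follows from \eqref{eq:rip}.

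The matrix in \eqref{eq:light} is the empirical second moment of vectors with sub-Gaussian norm $O(\alpha^{1/8})$. It is therefore within $C\alpha^{1/4}\sqrt{d/n}$ of its mean w.h.p.\ \cite{versh}. The mean tends to $2I+4w_*w_*^\T$ as $\alpha\to\infty$.

Let $k=\lfloor\theta^{1-\kappa}n/4\rfloor+1$. Suppose that $|\delta_i(0)|>(4-\kappa)\sqrt\alpha$ on a set $J$ of size $k$. By Assumption~\ref{ass:init}(b), $\|X_J(\Delta_0-\Delta_0^J)\|\le C\nu\sqrt{\alpha k}$. For small $\nu$, this implies
\[
\|X_J\Delta_0^J\|^2/\|\Delta_0^J\|^2\ge2(1-0.6\kappa)\Lambda k .
\]
The left side is a $\chi^2_k$ variable, and $\mathbb P(\chi_k^2\ge ku)\le(ue^{1-u})^{k/2}$ for $u\ge1$. Summing over $J$ gives probability at most $(C\sqrt\Lambda\,\theta^{0.4\kappa})^k$. This tends to zero because $k\Lambda\to\infty$. Similarly, the probability that $k$ samples have $s_i^2>4\Lambda$ is at most $(2e\theta^2n/k)^k\to0$. Thus $|R^c|\le2(k-1)$.

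For $S$, the condition on $s_i$ has probability at least $e^{-5\alpha}\ge\theta^{\kappa/10}$. Now condition on $s_1,\dots,s_n$ and $\Delta_0$. By Assumption~\ref{ass:init}(c), the variables $\delta_i(0)$ of the samples meeting this condition are independent Gaussians. By Assumption~\ref{ass:init}(a), their means are at most $4\nu\eps\sqrt\alpha$ in absolute value, and their standard deviation is within $2\nu\eps$ of $\eps$. Each falls in the required interval with probability at least $\theta^{1+0.6\kappa}$. If $\theta^{1+\kappa}n\ge1$, then $\theta^{1+0.7\kappa}n\to\infty$, and binomial concentration proves the claim.
\end{proof}

From now on we work on this event and on the events of Assumption~\ref{ass:init}. By \eqref{eq:order}, the $j$-th largest of the values $s_i^2$, and of the values $\delta_i(0)^2/\eps^2$, is at most $C\log(en/j)$. Hence their empirical moments of any fixed order are bounded, and
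\begin{equation}\label{eq:fourth}
\sum_{j\in B}\big(s_j^4+\delta_j(0)^4\big)\le Pb\qquad\text{whenever }|B|\le b.
\end{equation}
We also have, for \emph{all} weights $\omega\in\RR^n$,
\begin{equation}\label{eq:weights}
\Big\|\frac1n\sum_j\omega_jx_jx_j^\T\Big\|\le C\Big(\frac{\|\omega\|_\infty}\alpha+\av{\omega^2}^{1/2}\Big).
\end{equation}
To prove this, order the samples so that $|\omega_j|$ decreases. For a unit vector $e$, the partial sums of $(x_j^\T e)^2$ are bounded by \eqref{eq:rip}. Summation by parts gives $\sum_j|\omega_j|(x_j^\T e)^2\le Cd\|\omega\|_\infty+C\sum_j|\omega_j|\log(en/j)$. The Cauchy--Schwarz inequality finishes the proof.

\subsubsection*{Step 2: a stable clipped system}

Let $r(t)=5\sqrt\alpha$ for $t<T_0$ and $r(t)=c_*\sqrt\alpha$ for $t\ge T_0$. The absolute constant $c_*\in(0,1)$ is chosen in Lemma~\ref{lem:hess}, and then $T_0=T_0(\kappa)$ in Lemma~\ref{lem:scalar}. Write $[u]_r$ for the projection of $u$ onto $[-r,r]$. Define
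\[
\tilde\psi_j(\delta)=\mathbf 1\{s_j^2\le4\Lambda\}\int_0^\delta\psi_j'([u]_{r(t)})\,du,\qquad
G^A(\Delta)=\frac1n\sum_{j\notin A}\tilde\psi_j(x_j^\T\Delta)\,x_j .
\]
We suppress the dependence on $t$. Let $H^A(\Delta)$ be the Jacobian of $G^A$, which is symmetric. Let $\mathcal B$ be the ball $\{\|\Delta\|\le\sqrt\eps\}$.

\begin{Lemma}\label{lem:hess}
For $|A|\le b_1$ and $\Delta\in\mathcal B$, we have $-CI\preceq H^A(\Delta)\preceq C\Lambda I$, with $C$ absolute. For $t\ge T_0$, we have $H^A(\Delta)\succeq I/2$. In addition,
\begin{equation}\label{eq:iso}
\|X_A(H^A(\Delta)-2I)\|\le\zeta\sqrt d .
\end{equation}
\end{Lemma}

\begin{proof}
Put $m_j=\min(|\delta_j|,r)$ and $Q=\|\frac1n\sum_jm_j^2x_jx_j^\T\|$. Then $\av{m^4}\le\av{m^2\delta^2}\le Q\eps$, while \eqref{eq:weights} gives $Q\le C(r^2/\alpha+\av{m^4}^{1/2})$. Therefore
\[
Q\le C(r^2/\alpha+\eps),\qquad\av{m^4}\le C\eps .
\]
Removing $A$ changes the sum in \eqref{eq:light} by at most $C\alpha^{-3/4}$. Since $\psi_j'(u)=2s_j^2+6s_ju+3u^2\ge s_j^2-6u^2$, we get $H^A\succeq(1-\zeta-6Q)I$. This gives both lower bounds if $c_*$ is small. The upper bound follows from $|\tilde\psi_j'|\le C\Lambda$.

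For \eqref{eq:iso}, let $\omega_j=\tilde\psi_j'(\delta_j)-2s_j^2\mathbf 1\{j\text{ light}\}$. Then
\begin{gather}
\Big\|H^A-2I-4w_*w_*^\T-\frac1n\sum_{j\notin A}\omega_jx_jx_j^\T\Big\|\le\zeta,\label{eq:split}\\
|\omega_j|\le2s_j^2\mathbf 1\{j\text{ not light}\}+6|s_j|m_j+3m_j^2.\label{eq:omega}
\end{gather}
In particular, $\av{\omega^2}\le\zeta$ and $\av{|\omega|^3}\le C\alpha$. The term $4w_*w_*^\T$ contributes $4\|s_A\|\le\zeta\sqrt d$ to \eqref{eq:iso}. By \eqref{eq:weights}, the samples with $|\omega_j|\le\alpha^{3/4}$ also contribute at most $\zeta\sqrt d$.

Divide the remaining samples into sets $J_u=\{j\notin A:u<|\omega_j|\le2u\}$, with $u=2^k\alpha^{3/4}\le C\Lambda$ and $k\ge0$. The third moment bound gives $|J_u|\le Cn\alpha/u^3$, so
\[
\ell(|J_u|)\le Cd\alpha^2u^{-3}\log u\le d/2 .
\]
Apply \eqref{eq:rip} to $A\cup J_u$ to bound the off-diagonal block $X_AX_{J_u}^\T$. The contribution of $J_u$ is at most
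\[
\frac{2u}n\|X_AX_{J_u}^\T\|\,\|X_{J_u}\|\le\frac{Cu}\alpha\sqrt{\ell(|A|)+\ell(|J_u|)}\le Cu\sqrt{\ell(b_1)}+C\sqrt{\frac{d\log u}u}.
\]
By \eqref{eq:small}, the sum over $u$ is at most $\zeta\sqrt d$.
\end{proof}

For $\Delta,\Delta'\in\mathcal B$, we have $G^A(\Delta)-G^A(\Delta')=\bar H(\Delta-\Delta')$. Here $\bar H$ is an average of Jacobians, so it satisfies the bounds of Lemma~\ref{lem:hess}. By Gr\"onwall's inequality, the equation $\dot D=-\bar H(t)D+f(t)$ implies
\begin{equation}\label{eq:stable}
\|D(t)\|\le Ce^{-t/2}\|D(0)\|+C\int_0^te^{-(t-t')/2}\|f(t')\|\,dt'.
\end{equation}
If $f(t)$ lies in the range of $\Pi_A$, there is also a bound that does not involve $f$:
\begin{equation}\label{eq:proj}
\sup_{t'\le t}\|D(t')\|\le C\|D(0)\|+C\sup_{t'\le t}\|\Pi_AD(t')\|.
\end{equation}
Indeed, with $\Pi^\perp=I-\Pi_A$,
\[
\Pi^\perp\dot D=-\Pi^\perp\bar H\Pi^\perp D-\Pi^\perp(\bar H-2I)\Pi_AD .
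\]
By \eqref{eq:rip}, \eqref{eq:iso} and symmetry, $\|(\bar H-2I)\Pi_A\|\le\zeta$. Now apply \eqref{eq:stable} on the range of $\Pi^\perp$. We will also use that $\|X_AV\|$ and $\sqrt d\,\|\Pi_AV\|$ agree within a factor of two when $|A|\le b_1$.

\subsubsection*{Step 3: the scalar equation}

Put $q_i=\delta_i-\xi_i$. By \eqref{eq:xi},
\begin{equation}\label{eq:q}
\dot q_i=-2q_i-\psi_i(q_i+\xi_i)/\alpha,\qquad q_i(0)=\delta_i(0).
\end{equation}

\begin{Lemma}\label{lem:scalar}
There is $T_0=T_0(\kappa)$ such that the following holds for all small $\lambda$. Suppose $|\xi_i|\le\lambda\sqrt\alpha$ on $[0,\tau]$. If $i\in R$, then $|\delta_i(t)|\le r(t)$ on $[0,\tau]$. If $i\in S$, then $-7\sqrt\alpha\le\delta_i(t)\le-4\sqrt\alpha$ on $[0,\tau]$.
\end{Lemma}

\begin{proof}
Measure all variables in units of $\sqrt\alpha$, and take $\lambda\le\min(c_*/4,\kappa)$. If $c_*/2\le|q|\le4-\kappa$, then $\delta$ and $q$ have the same sign. Since $(\delta+s)(\delta+2s)\ge-\delta^2/8$,
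\[
\frac{d|q|}{dt}\le-2|q|+\frac{(|q|+\lambda)^3}8 .
\]
For small $\lambda$, the right side is below a negative constant that depends only on $\kappa$. So for $i\in R$, the value $|q|$ never exceeds $4-\kappa$. It enters $[0,c_*/2]$ by a time $T_0(\kappa)$ and stays there.

For $s=3$ and $\xi=0$, the drift is $-q(q+4)(q+5)$. It points strictly inward at both ends of $[-6,-4-\kappa]$. This remains true for $s\in[3,3+\lambda]$ and $|\xi|\le\lambda$ when $\lambda$ is small, which proves the claim for $S$.
\end{proof}

\subsubsection*{Step 4: trajectories with samples left out}

Let $\Delta^A$ solve $\dot\Delta^A=-G^A(\Delta^A)$ with $\Delta^A(0)=\Delta_0^A$. Put $W^A(t)=\Delta^A(t)-e^{-2t}\Delta_0^A$. Both curves are independent of $X_A$.

Below, we bound the radius, length or width of objects that depend only on the samples outside $A$. We derive these bounds on the event of Step~1, but each bound is itself an event independent of $X_A$. Gaussian tail estimates are applied conditionally on the samples outside $A$, on the event that the bound holds. We never condition on the event of Step~1.

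\begin{Lemma}\label{lem:cavity}
W.h.p., for all $|A|\le b_1$ and $t\ge0$,
\begin{equation}\label{eq:cav1}
\|\Delta^A(t)\|\le C\eps e^{-t/2},\qquad\|X_A\Delta^A(t)\|+\|X_AG^A(\Delta^A(t))\|\le P\sqrt{b_1}.
\end{equation}
Also, for all $|A|=a$,
\begin{equation}\label{eq:cav2}
\|X_A\Delta_0^A\|\le C\sqrt{\alpha a},\qquad\Big(\sum_{i\in A}\sup_t\,(x_i^\T W^A(t))^2\Big)^{1/2}\le\zeta\sqrt{\alpha a}.
\end{equation}
\end{Lemma}

\begin{proof}
Since $G^A(0)=0$, bound \eqref{eq:stable} gives the first claim until $\Delta^A$ leaves $\mathcal B$. As $C\eps<\sqrt\eps$, it never leaves. Consequently, the curves $\Delta^A$, $G^A(\Delta^A)$ and $W^A$ have radius and length at most $P$. Apply \eqref{eq:curve} with $u^2=4\ell(b_1)$ and take a union bound to get \eqref{eq:cav1}. The first part of \eqref{eq:cav2} was obtained in the proof of Lemma~\ref{lem:data}.

Next let $\bar\Delta=e^{-2t}\Delta_0$. Integrate \eqref{eq:split} along the segment from $0$ to $\bar\Delta$. On this segment $m_j\le|\delta_j(0)|$, so \eqref{eq:order} and \eqref{eq:omega} give $\av{\omega^4}\le\zeta$. Hence
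\[
\|G^A(\bar\Delta)-2\bar\Delta\|\le\zeta\eps+4|w_*^\T\Delta_0|+\zeta\av{\delta(0)^4}^{1/4}\le\zeta\eps .
\]
By \eqref{eq:stable} and Assumption~\ref{ass:init}(b), $\sup_t\|W^A(t)\|\le\zeta\eps$. We may assume $\zeta\ge1/\Lambda$. Then \eqref{eq:curve} applies with $\sigma=\zeta\eps$, $N=P$ and $u^2=4\ell(a)$. The resulting bound is $C\zeta\eps\sqrt{\Lambda a}=C\zeta\sqrt{\alpha a}$, uniformly in $A$.
\end{proof}

\subsubsection*{Step 5: size of the controls}

\begin{Lemma}\label{lem:size}
Work on the events above. Let $|B|\le b$, and suppose that $s_j^2\le4\Lambda$ and $|\delta_j(t)|\le r(t)$ for all $j\notin B$ and $t\le\tau$. Then, for $t\le\tau$,
\begin{equation}\label{eq:size}
\|\Delta(t)\|\le C\eps e^{-t/2}+P\sqrt{b/n},\qquad\int_{[t,t+1]\cap[0,\tau]}\big(\|\psi_B\|^2+\|\tilde\psi_B\|^2\big)\,dt'\le Pb .
\end{equation}
\end{Lemma}

\begin{proof}
If $B$ is empty, then $\Delta=\Delta^\emptyset$ and we are done. Otherwise put $\rho=b/n$ and $\Pi=\Pi_B$. Let $L_B=\frac1{4n}\sum_{j\in B}\delta_j^2(\delta_j+2s_j)^2$. The flow satisfies
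\[
\dot\Delta=-G^B(\Delta)-\nabla L_B ,
\]
and $\nabla L_B$ lies in the range of $\Pi$. First stop the flow when it leaves $\mathcal B$, and let $N=\sup_t\|\Pi\Delta(t)\|$. By \eqref{eq:proj}, \eqref{eq:cav1} and Assumption~\ref{ass:init}(b),
\[
\|\Delta-\Delta^B\|\le P\sqrt\rho+CN .
\]
Then \eqref{eq:iso} and \eqref{eq:cav1} give $\|\Pi G^B(\Delta)-2\Pi\Delta\|\le P\sqrt\rho+\zeta N$. We also have $\delta\psi_j(\delta)\ge\delta^4/2-Cs_j^4$. Using \eqref{eq:fourth},
\begin{equation}\label{eq:diss}
\frac12\frac d{dt}\|\Pi\Delta\|^2+\|\Pi\Delta\|^2+\frac1{2n}\sum_{j\in B}\delta_j^4\le P\rho+\zeta N^2 .
\end{equation}
Since $\|\Pi\Delta_0\|^2\le P\rho$, we get $N^2\le P\rho+\zeta N^2$, and so $N^2\le P\rho$. This proves the first bound in \eqref{eq:size}. By \eqref{eq:small}, $P\sqrt\rho\le\eps$, so the flow never leaves $\mathcal B$.

Integrating \eqref{eq:diss} shows that every unit time interval in $[0,\tau]$ contains a time at which $L_B\le P\rho$. By \eqref{eq:fourth}, this also holds at time zero. Moreover,
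\[
\frac d{dt}L_B\le-\frac12\|\nabla L_B\|^2+\frac12\|\Pi G^B(\Delta)\|^2\le-\frac12\|\nabla L_B\|^2+P\rho .
\]
Hence the integral of $\|\nabla L_B\|^2$ over any unit interval is at most $P\rho$. Finally, $\|\psi_B\|\le2nd^{-1/2}\|\nabla L_B\|$ by \eqref{eq:rip}, and $\|\tilde\psi_B\|\le C\Lambda\|\delta_B\|\le P\sqrt b$.
\end{proof}

In the setting of Lemma~\ref{lem:size}, define for any $A$
\begin{equation}\label{eq:control}
u(t)=\frac1n\sum_{j\in B\setminus A}\big(\psi_j(\delta_j(t))-\tilde\psi_j(\delta_j(t))\big)x_j,
\end{equation}
and extend it by zero after $\tau$. Fix $\beta=P\sqrt{b/n}$ with a large enough $P$. Then $u$ belongs to
\[
\mathcal U_{A,B}=\Big\{u:[0,\infty)\to\operatorname{range}(\Pi_{B\setminus A})\ :\ \int_t^{t+1}\|u\|^2\le\beta^2\text{ for all }t\Big\}.
\]
The actual control \eqref{eq:control} depends on $X_A$, but the class $\mathcal U_{A,B}$ does not.

\subsubsection*{Step 6: effect of the controls on other samples}

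For $u\in\mathcal U_{A,B}$, let $\Delta^{A,u}$ solve $\dot\Delta=-G^A(\Delta)-u$, starting from $\Delta_0^A$.

\begin{Lemma}\label{lem:width}
W.h.p., for all $|A|=a$, $|B|\le b$, $u\in\mathcal U_{A,B}$ and $t\ge0$, we have $\Delta^{A,u}(t)\in\mathcal B$ and
\[
\big\|X_A\big(\Delta^{A,u}(t)-\Delta^A(t)\big)\big\|+\big\|X_A\big(G^A(\Delta^{A,u}(t))-G^A(\Delta^A(t))\big)\big\|\le Pb/\sqrt n .
\]
\end{Lemma}

\begin{proof}
Assume $b\ge1$, as otherwise $u=0$. By \eqref{eq:stable}, $\|\Delta^{A,u}-\Delta^A\|\le C\beta\le\eps$, so all these trajectories stay in $\mathcal B$. Fix $A$, $B$ and $t$. Let $\mathcal V$ be the set of values of either of the two differences, as $u$ varies. Then $\operatorname{rad}(\mathcal V)\le P\beta$.

To bound the width, let $U$ solve $\dot U=-U+u$ with $U(0)=0$. Then $Y=\Delta^{A,u}+U$ solves $\dot Y=-G^A(Y-U)-U$. For two controls $u$ and $u'$,
\[
\frac d{dt}(Y-Y')=-\bar H(Y-Y')+(\bar H-I)(U-U').
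\]
By \eqref{eq:stable} and the Cauchy--Schwarz inequality, the corresponding points of $\mathcal V$ are within $P\|\mathcal K(u-u')\|$ of each other, where
\[
\|\mathcal Ku\|^2=\|U(t)\|^2+\int_0^te^{-(t-t')/2}\|U(t')\|^2\,dt'.
\]
The controls, restricted to $[0,t]$, lie in a ball of radius $C\beta$ in $L^2(e^{-(t-t')/4}dt')$. Their values lie in a space of dimension at most $b$. On this Hilbert space,
\[
\|\mathcal K\|_{\rm HS}^2\le b\Big(\int_0^te^{-\frac74(t-t')}dt'+\int_0^t\!\!\int_0^{t'}e^{-\frac14(t-t')}e^{-\frac74(t'-t'')}\,dt''dt'\Big)\le Cb .
\]
By (F3), $\operatorname{wid}(\mathcal V)\le P\beta\sqrt b$. By (F1) and (F2), for any fixed $C'$,
\[
\sup_{V\in\mathcal V}\|X_AV\|\le P\beta\sqrt{\ell(b)}\le Pb/\sqrt n
\]
outside an event of probability $e^{-C'\ell(b)}$. Since $\ell(b)\ge\log n$, we may take a union bound over $A$, $B$ and polynomially many times.

Take a grid of spacing at most $d^{-4}$ on $[0,T_1]$, where $T_1=T_0+4\log d$, containing $0$, $T_0$ and $T_1$. Both differences are within $Pd^{-2}$ of their values at the preceding grid point. After multiplication by $X_A$, this error is below $P/\sqrt n$.

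For $t>T_1$, use the shifted control $u'(\cdot)=u(\cdot+t-T_1)\in\mathcal U_{A,B}$. The trajectories ending at $\Delta^{A,u}(t)$ and $\Delta^{A,u'}(T_1)$ solve the same equation during their last $4\log d$ units of time. This equation contracts at rate $1/2$, so the endpoints are within $2d^{-2}$. Also, $\Delta^A(t)$ and $\Delta^A(T_1)$ have norm at most $Cd^{-2}$. The bound at time $T_1$ therefore implies the bound at time $t$.
\end{proof}

\subsubsection*{Step 7: conclusion}

For $i\in R\cup S$, let $\tau_i$ be the first time at which $|\xi_i|=\lambda\sqrt\alpha$. Divide $[0,T]$ into windows of length at most $1/\Lambda$, using at most $T\Lambda+1$ windows. We claim that each window contains fewer than $a$ of the times $\tau_i$.

The claim implies the theorem. If $T=\infty$, then $a=1$. Otherwise the number of exceptions is at most
\begin{equation}\label{eq:count}
(T\Lambda+1)(a-1)\le2\Lambda\theta^{1+2\kappa}n\le\theta^{1+\kappa}n/4 .
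\end{equation}

Suppose the claim fails. Let $\tau$ be the first time at which some window $\mathcal I$ has collected $a$ of these times. Let $A$ be a set of $a$ such samples, and put
\[
B=R^c\cup\{i:\tau_i<\tau\},\qquad M_i=\sup_{t\in\mathcal I,\,t\le\tau}|\xi_i(t)|,\qquad M^2=\sum_{i\in A}M_i^2\ge\lambda^2\alpha a .
\]
By Lemma~\ref{lem:data} and the count \eqref{eq:count} applied before time $\tau$, we have $|B|\le b$. By Lemma~\ref{lem:scalar}, the hypothesis of Lemma~\ref{lem:size} holds on $[0,\tau]$.

\emph{A bound on $\delta_A$.} Up to the start of $\mathcal I$, Lemma~\ref{lem:scalar} gives $|\delta_i|\le7\sqrt\alpha$ for $i\in A$. Inside $\mathcal I$, use $(\delta+s_i)(\delta+2s_i)\ge-s_i^2/4\ge-\Lambda$. By \eqref{eq:q}, $d|q_i|/dt\le2\Lambda|q_i|$ whenever $|q_i|>M_i$. Hence $|\delta_i|\le C(\sqrt\alpha+M_i)$, and
\begin{equation}\label{eq:deltaA}
\sup_{t\le\tau}\|\delta_A(t)\|\le C(\sqrt{\alpha a}+M).
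\end{equation}

\emph{The equation for $\xi_A$.} With $u$ as in \eqref{eq:control}, the flow is
\[
\dot\Delta=-G^A(\Delta)-u-X_A^\T\psi_A/n .
\]
Put $E(\Delta)=2\Delta-G^A(\Delta)$. Differentiating \eqref{eq:xi} gives
\begin{equation}\label{eq:master}
\dot\xi_A+2\xi_A=X_AE(\Delta^A)+f_1+f_2+f_3,\qquad\xi_A(0)=0,
\end{equation}
where
\begin{align*}
f_1&=X_A\big(E(\Delta^{A,u})-E(\Delta^A)\big),\\
f_2&=X_A\big(E(\Delta)-E(\Delta^{A,u})\big),\\
f_3&=-X_Au+(dI-X_AX_A^\T)\psi_A/n .
\end{align*}
We bound the four terms in turn.
\begin{itemize}
\item The first term contributes exactly $X_AW^A(t)$ to $\xi_A(t)$. It is controlled by \eqref{eq:cav2}.
\item By Lemma~\ref{lem:width} and \eqref{eq:small}, $\|f_1\|\le\zeta\sqrt a$.
\item Let $D=\Delta-\Delta^{A,u}$. By \eqref{eq:iso}, $\|f_2\|\le\zeta\sqrt d\,\|D\|$. The forcing in the equation for $D$ lies in the range of $\Pi_A$, so \eqref{eq:proj} gives
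\[
\sqrt d\,\|D\|\le C\sqrt d\,\|\Delta_0-\Delta_0^A\|+C\sup_{t\le\tau}\big(\|\delta_A\|+\|X_A\Delta^{A,u}\|\big).
\]
By Assumption~\ref{ass:init}(b), \eqref{eq:deltaA}, \eqref{eq:cav2} and Lemma~\ref{lem:width}, this is at most $C(\sqrt{\alpha a}+M)$.
\item Samples in $A\setminus B$ satisfy $|\psi_i|\le P$. So \eqref{eq:rip} gives
\[
\|f_3\|\le P\sqrt{b/n}\,\|\psi_B-\tilde\psi_B\|+P\sqrt{a/n}\,\big(\|\psi_B\|+\sqrt a\big).
\]
By \eqref{eq:size} and \eqref{eq:small}, the integral of $\|f_3\|$ over a unit interval is at most $\zeta\sqrt a$.
\end{itemize}
For $t\in\mathcal I$ with $t\le\tau$, we have $e^{-2(t-t')}\le e^2e^{-2(\tau-t')}$. Integrate \eqref{eq:master}, take the supremum over $t$ in each coordinate, and apply Minkowski's inequality:
\[
M\le\zeta\sqrt{\alpha a}+e^2\int_0^\tau e^{-2(\tau-t')}\|f_1+f_2+f_3\|\,dt'\le\zeta(\sqrt{\alpha a}+M).
\]
For small $\nu$, this contradicts $M\ge\lambda\sqrt{\alpha a}$. \qed

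\subsection{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

We keep the notation above, with $\kappa$ equal to one tenth of its value in the statement. The hypothesis of (i) then gives $\theta^{1-\kappa}n<1$. That of (ii) gives $\theta^{1+\kappa}n\ge1$, and that of (iii) gives in addition $T=\infty$.

Let $B$ consist of $R^c$ and the exceptions in Theorem~\ref{thm:tool}, so that $|B|\le b$. Lemmas~\ref{lem:scalar} and~\ref{lem:size} give
\[
\|\Delta(t)\|\le C\eps e^{-t/2}+P\sqrt{b/n}\qquad\text{for }t\le T .
\]
In case (i), we have $b=0$ and $T=\infty$, which proves the claim. In cases (ii) and (iii), this bound gives $\|\Delta(t)\|^2\le\theta^{1-2\kappa}$ for $\Lambda\le t\le T$.

For the lower bound, Lemma~\ref{lem:data} gives $|S|\ge\theta^{1+\kappa}n$. By Theorem~\ref{thm:tool} and Lemma~\ref{lem:scalar}, at least three quarters of $S$ satisfy $\delta_i(t)\le-4\sqrt\alpha$ for all $t\le T$. Since $S\subset R^c$, bound \eqref{eq:rip} gives
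\[
12\alpha\theta^{1+\kappa}n\le\|X_S\Delta(t)\|^2\le Cd\,\|\Delta(t)\|^2 .
\]
Thus $\|\Delta(t)\|^2\ge\theta^{1+\kappa}$, and \eqref{eq:floor} follows.

A bounded gradient trajectory of a real-analytic function converges to a critical point \cite{loj}. In case (iii), the limit satisfies \eqref{eq:floor}, so it is neither $w_*$ nor $-w_*$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

In both cases $\theta^{2-3\kappa}n\le1$, so $a=1$. W.h.p., every sample has $s_i^2\le4\Lambda$, because $2\theta^2n\to0$. By \eqref{eq:order}, every sample also has $|\delta_i(0)|\le K\sqrt\alpha$, for an absolute $K\ge1$. This lets us follow all $n$ samples, and it makes Lemma~\ref{lem:size} unnecessary.

Restrict time to multiples of $\eta$, rounding $T_0$ and $T_1$ upward. Replace derivatives by forward differences and integrals by left sums. Define $q_i$ by the Euler recursion
\[
q_{i,k+1}=(1-2\eta)q_{i,k}-\eta\psi_i(\delta_{i,k})/\alpha,\qquad q_{i,0}=\delta_{i,0},
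\]
and set $\xi_i=\delta_i-q_i$. We check each step of the argument.

\emph{Stability.} For $\eta\le c/\Lambda$, Lemma~\ref{lem:hess} gives $\|I-\eta\bar H\|\le1+C\eta$ before $T_0$, and $\|I-\eta\bar H\|\le1-\eta/2$ afterwards. The same bounds hold after compression to a subspace. Hence \eqref{eq:stable} and \eqref{eq:proj} hold.

\emph{Auxiliary trajectories.} Lemma~\ref{lem:cavity} holds with $W_k^A=\Delta_k^A-(1-2\eta)^k\Delta_0^A$, by applying \eqref{eq:curve} to polygonal curves. In Lemma~\ref{lem:width}, take $U_{k+1}=(1-\eta)U_k+\eta u_k$. Then $Y_{k+1}=Y_k-\eta G^A(Y_k-U_k)-\eta U_k$. The integrals defining $\|\mathcal K\|_{\rm HS}^2$ become geometric sums, bounded uniformly in $\eta$. The grid and shift arguments are unchanged, so the lemma holds.

\emph{The scalar recursion.} Work in units of $\sqrt\alpha$, and suppose $|\xi_i|\le\lambda$. While $|q_i|\le2K+6$, one step moves $q_i$ by at most $C\eta(1+\Lambda/\alpha)\le\zeta$. The strict drift inequalities in Lemma~\ref{lem:scalar} therefore give the same conclusions for $R$ and $S$. They also extend to a bound for every sample:
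\begin{itemize}
\item If $|s_i|\ge K+2$, then $\delta\psi_i(\delta)\ge0$ for $|\delta|\le K+2$, so $|q_i|$ stays below $K+1$.
\item If $|s_i|<K+2$, then $\delta\psi_i(\delta)\ge0$ for $|\delta|\ge2K+4$, so $|q_i|$ stays below $2K+6$.
\end{itemize}

\emph{Conclusion.} Suppose that $k$ is the first step at which some $|\xi_{i,k}|\ge\lambda\sqrt\alpha$. Put $A=\{i\}$ and $B=R^c$. At all earlier steps, every sample satisfies $|\delta_j|\le C\sqrt\alpha$ and $|\psi_j|+|\tilde\psi_j|\le P$, and the samples in $R$ are not clipped. This gives the second bound in \eqref{eq:size}. The first follows from \eqref{eq:stable}, because the iterates follow $G^\emptyset$ with a forcing of norm at most $P\sqrt{b/n}$.

The difference form of \eqref{eq:master} expresses $\xi_{i,k}$ through these earlier steps only. The four estimates of Step~7, with $|\delta_i|\le C\sqrt\alpha$ in place of \eqref{eq:deltaA}, give $|\xi_{i,k}|\le\zeta\sqrt\alpha$. This is a contradiction. So no such step exists, and the error bounds follow as in Appendix~\ref{app:flow}. \qed

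\section{Derivations for specific initializations}\label{app:specific}

\subsection{Derivation of Corollary~\ref{cor:spec}}

We verify Assumption~\ref{ass:init} with $\eps^2=v/\alpha$. Constants may now depend on $\mathcal T$. Let $F=\frac1n\sum_i\mathcal T(y_i)x_ix_i^\T$. Its mean is $\EE[\mathcal T(s^2)]I+gw_*w_*^\T$, and $Z=F-\EE F$ satisfies $\|Z\|\le C/\sqrt\alpha$ w.h.p.\ \cite{versh}. Projecting the eigenvector equation onto $w_*^\perp$ gives
\[
\Delta_0=\frac1g(I-w_*w_*^\T)Zw_*+O(\|Z\|^2)=\frac1{gn}\sum_i\mathcal T(y_i)s_iz_i+O(1/\alpha).
\]
Given $s_1,\dots,s_n$, the sum is an isotropic Gaussian vector in $w_*^\perp$. The leading term therefore has squared norm $(1+o(1))v/\alpha$ in probability. This proves (a) for large $\alpha$.

Let $F^A$ be the sum without the samples in $A$, and let $w^A=w_*+\Delta_0^A$ be its top unit eigenvector, with $w_*^\T w^A\ge0$. If $\ell(|A|)\le d$, then $\|F-F^A\|\le C/\alpha$ by \eqref{eq:rip}. So the top eigenvalue of $F^A$ is at distance at least $g/2$ from every eigenvalue of $F$ except the largest. By independence and a union bound, $\|X_Aw^A\|\le C\sqrt{\ell(|A|)}$ for all such $A$ w.h.p. Hence
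\[
\|\Delta_0-\Delta_0^A\|\le C\|(F-F^A)w^A\|\le\frac Cn\|X_A\|\,\|X_Aw^A\|\le\frac C\alpha\sqrt{\frac{\ell(|A|)}d}.
\]
This proves (b) for large $\alpha$. For (c), note that samples with $y_i\ge\alpha$ do not enter $F$ once $\alpha$ lies beyond the support of $\mathcal T$.

Finally, $\Lambda=8\alpha^2/v=(n/n_*)^2\log d$ and $\log n=(1+o(1))\log d$. The three statements follow from Theorem~\ref{thm:flow}. \qed

\subsection{Derivation of Corollary~\ref{cor:warm}}

Take $\Delta_0^A=\eps e$ for all $A$. Parts (b) and (c) of Assumption~\ref{ass:init} are immediate. Part (a) holds because $w_*^\T e\to0$ in probability. Since $\Lambda=(\eps_*^2/\eps^2)\log n$, parts (i) and (iii) of Theorem~\ref{thm:flow} give the result. \qed

\end{document}
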